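# Limits of 1-D Frank-Wolfe for Unbalanced Optimal Transport: Sharp Rates on Clustered Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Frank-Wolfe (FW) solver of Séjourné, Vialard and Peyré reduces 1-D unbalanced optimal transport (UOT) to a sequence of balanced problems, and was observed to converge linearly. We determine how far it can be improved on clustered data. We take the quadratic cost, KL penalties, and densities on finitely many intervals that behave like $\mathrm{dist}^a$ at the endpoints. The rate is governed by *cuts*, the pairs of gaps across which the optimal plan moves no mass. Suppose that there are $n\ge1$ cuts, all strictly complementary, and that the starting point is not optimal. Our main result is that, for all step sizes, even chosen in hindsight, the dual error after $T$ iterations is at least $cT^{-(a+2)/(a+1)}$ and the uniform error of the potentials is at least $cT^{-1/(a+1)}$. Generically, this remains true if every step may average the iterate with $n$ stored oracle outputs. The steps $3/(t+3)$ attain both bounds, whereas exact line search has dual error of order exactly $1/T$. For $a=0$ the restrictions are sharp: line search converges linearly when there is no cut, and generically so does some run that stores $n+1$ outputs.

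## 1 Introduction

**Unbalanced optimal transport.** For positive measures $\alpha,\beta$ on $[0,1]$ and $\rho>0$, we consider the problem [1]
$$\mathrm{UOT}(\alpha,\beta)\triangleq\inf_{\pi\ge0}\int(x-y)^2\,d\pi+\rho\,\mathrm{KL}(\pi_1|\alpha)+\rho\,\mathrm{KL}(\pi_2|\beta),$$
where $\pi_1,\pi_2$ are the marginals of $\pi$. A typical use is to compare populations made of similar clusters in different proportions. Balanced OT must ship the excess from one cluster to another, while UOT can rescale the clusters and leave the gaps uncrossed. We show that this feature limits the speed of FW.

**Translation invariant formulation.** Séjourné, Vialard and Peyré [2] maximize a dual functional $\mathcal H_0(f,g)$ that depends only on $u(x,y)=f(x)+g(y)$, under the constraint $u\le(x-y)^2$. Rescaling $\alpha$ or $\beta$ does not affect the iterates $u$, so we take both of mass one. Then $\mathcal H_0=2\rho(1-e^{\Phi/2\rho})$, where
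$$\Phi(u)\triangleq\rho\log\int e^{-u/\rho}\,d(\alpha\otimes\beta).$$
Let $u^\star$ be the optimum. We use two measures of error.

- The *dual error* $h(u)\triangleq\Phi(u)-\Phi(u^\star)$. On bounded sets it is within constant factors of the error in $\mathcal H_0$.
- The supremum norm $\|u-u^\star\|$ on $\Omega\triangleq\operatorname{supp}\alpha\times\operatorname{supp}\beta$. It is the minimum of $\|f-f^\star\|_\infty+\|g-g^\star\|_\infty$ over translations $(f+\lambda,g-\lambda)$ [2].

**Solving 1-D UOT.** The solver of [2] iterates
$$u^{t+1}=(1-\gamma_t)u^t+\gamma_ts^t,\tag{1}$$
where $s^t$ is a dual solution of balanced OT between the current reweightings of $\alpha$ and $\beta$. On sorted points, an iteration takes linear time. The experiments of [2] compare $\gamma_t=2/(t+2)$, line search and pairwise FW [3]. They report linear convergence for all three, with line search ahead. The approach is also the basis of sliced UOT [4]. Recent solvers for the primal discrete problem use a network simplex [5] or pairwise FW [6]. For (1), the only guarantee we know that is independent of the number of points is the generic $O(1/T)$ bound [7].

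**Rates and lower bounds for Frank-Wolfe.** The lower bounds of [7, 8, 9] cover all step sizes, but use instances that change with $T$. The low-dimensional bounds of [10, 11] concern line search and short steps.

The closest results concern a polytope with the optimum inside a proper face. There, under mild assumptions, line search has error at least $1/(T\log^{2+\delta}T)$ infinitely often [12, 13], while open-loop steps reach $O(1/T^2)$ [14, 15]. The latter rate relies on the oracle eventually returning only points of the optimal face. For densities with a strict cut this never happens, and we quantify the resulting loss. See [16] for an overview of known rates.

**Contributions.** Section 2 defines regular densities of order $a$, strict cuts, and a condition $m^\star=n+1$ that holds generically. Put $\theta\triangleq1/(a+1)$. For regular densities with $n\ge1$ cuts, all strict, and a non-optimal start, we prove the following.

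| Method | Dual error | Theorem |
|---|---|---|
| Any step sizes, or generically any run with memory at most $n$ | $\Omega(T^{-1-\theta})$ | 1 |
| $\gamma_t=k/(t+k)$, with $k\ge3$, or $k=2$ and $a>0$ | $\Theta(T^{-1-\theta})$ | 2 |
| Exact line search | $\Theta(1/T)$ | 3 |
| Best run with memory $n+1$, generically, for $a=0$ | $O(e^{-cT})$ | 4 |

The first bound also holds for discretizations of accuracy $1/N$ while $T\le cN$. For pairwise FW we prove a weaker statement, an $\Omega(1/T)$ bound on a small instance that depends on $T$.

## 2 Properties of the 1-D dual problem

The constants $c,C>0$ may change from line to line. They may depend on $\alpha,\beta,\rho,u^0$ and $k$, but not on $T$ or $N$. We write $|\cdot|$ for the maximum norm on $\mathbb R^n$.

Let $\mu_u=\alpha_u\otimes\beta_u$ be the probability measure proportional to $e^{-u/\rho}\alpha\otimes\beta$. The first two derivatives of $\Phi$ in a direction $v$ are $-\langle\mu_u,v\rangle$ and $\mathrm{Var}_{\mu_u}(v)/\rho$. For bounded $u$, the density of $\mu_u$ is bounded above and below. The second derivative is then comparable to $\mathrm{Var}(v)$, the variance under $\alpha\otimes\beta$. Set
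$$D_u(\xi,\eta)\triangleq\alpha_u([0,\xi])-\beta_u([0,\eta]).$$

**Parameterization of the potentials.** We use a form of Hoeffding's covariance identity. For measurable $z:[0,1]^2\to[0,1]$, define $u_z$ through its *slack*
$$(x-y)^2-u_z(x,y)=2\iint\big[z\,\mathbf 1_{\xi<x,\ \eta\ge y}+(1-z)\mathbf 1_{\xi\ge x,\ \eta<y}\big]\,d\xi\,d\eta\ \ge0.\tag{2}$$
Expanding the right side gives $u_z=f\oplus g$, with
$$f(x)=x^2-2\iint z\,\mathbf 1_{\xi<x},\qquad g(y)=y^2-2\iint(1-z)\mathbf 1_{\eta<y}.$$
Consequently
$$u_z-u_{z'}=2\iint(z-z')(\mathbf 1_{\eta<y}-\mathbf 1_{\xi<x}),\qquad\langle\mu_u,u_z-u_{z'}\rangle=2\iint(z-z')D_u.\tag{3}$$
The set $U$ of all $u_z$ is convex, compact and uniformly Lipschitz. It contains the usual initialization $0$, given by $z=\mathbf 1_{\eta<\xi}$. We always take $u^0\in U$. Each iterate comes with a function $z$, obtained by the same convex combinations as the iterate.

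By (3), $u_z$ maximizes $\langle\mu_u,\cdot\rangle$ on $U$ exactly when, almost everywhere,
$$z=1\text{ on }\{D_u>0\},\qquad z=0\text{ on }\{D_u<0\}.\tag{4}$$
Under the monotone coupling of $\alpha_u$ and $\beta_u$, the two indicators in (2) have means $(-D_u)_+$ and $(D_u)_+$. So (4) makes the mean slack vanish, and $u_z$ is then a dual solution of balanced OT.

**Atoms.** An *atom at $u$* is a function $u_z$ such that $z$ is $\{0,1\}$-valued, satisfies (4), and is constant on each product $I\times J$ of a gap of $\alpha$ and a gap of $\beta$. A gap is a bounded component of the complement of the support in $\mathbb R$.

Atoms are what the oracle of [2] returns, with ties broken in any way. Indeed, for discrete measures, put $z=0$ on $I\times J$ if the left-to-right sweep crosses $I$ before $J$, and $z=1$ otherwise. Then (2) vanishes at every pair visited by the sweep, and this determines the potentials.

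**The optimum.** A minimizer $u^\star=u_{z^\star}$ of $\Phi$ on $U$ is characterized by (4) with $u=u^\star$. By convexity, it is optimal among all feasible potentials. Write $\mu^\star=\mu_{u^\star}$ and $D^\star=D_{u^\star}$. We split $h=\ell+q$, where
$$\ell(u)\triangleq\langle\mu^\star,u^\star-u\rangle,\qquad q(u)\triangleq\rho\,\mathrm{KL}(\mu^\star|\mu_u).$$
By (3) and Taylor's formula,
$$\ell(u_z)=2\iint|D^\star|\,|z-z^\star|\ge0,\qquad q(u)\asymp\mathrm{Var}(u-u^\star)\ \text{ on bounded sets}.\tag{5}$$
In particular, $u^\star$ is unique on $\Omega$. We identify functions that agree on $\Omega$.

**Regular measures and cuts.** A measure is *regular of order $a\ge0$* if its support is a finite union of intervals, on which its density is comparable to the $a$-th power of the distance to the boundary of the support. Until Proposition 4, both $\alpha$ and $\beta$ are regular of order $a$.

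A *cut* is a product of gaps on which $D^\star=0$. Write the cuts from left to right as
$$Q_i=(x_i^-,x_i^+)\times(y_i^-,y_i^+),\qquad i=1,\dots,n.$$
Distinct cuts use distinct gaps. Define
$$b_i(x,y)\triangleq\mathbf 1_{y\ge y_i^+}-\mathbf 1_{x\ge x_i^+},\qquad\lambda_i^-\triangleq2\iint_{Q_i}z^\star,\qquad\lambda_i^+\triangleq2\iint_{Q_i}(1-z^\star),$$
and the box $P\triangleq\prod_i[-\lambda_i^-,\lambda_i^+]$. Changing $z^\star$ on the cuts shows that $u^\star+\lambda\cdot b\in U$ for all $\lambda\in P$.

By (2), $\lambda_i^-$ and $\lambda_i^+$ are the slacks of $u^\star$ at $(x_i^+,y_i^-)$ and $(x_i^-,y_i^+)$. The cut is *strict* if both are positive. The slack of $u^\star$ vanishes at the other two corners.

Let $m^\star$ be the least number of vertices of $P$ whose convex hull contains $0$. Then $m^\star\le n+1$, and $m^\star\ge2$ as soon as one cut is strict. The next proposition shows that strict cuts are stable, and that $m^\star=n+1$ is the generic case.

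**Proposition 1.** *Suppose that all cuts are strict. They divide each support into blocks $0,\dots,n$. Multiply the $i$-th blocks of $\alpha$ and $\beta$ by $e^{\kappa_i/\rho}$ and $e^{\kappa_i'/\rho}$, and put*
$$\lambda_i=\tfrac12\big[(\kappa_i'-\kappa_i)-(\kappa_{i-1}'-\kappa_{i-1})\big].$$
*If $\lambda\in\operatorname{int}P$, the new optimum is $u^\star+\lambda\cdot b$, and the cuts are unchanged and strict. For almost every such $(\kappa,\kappa')$, the new instance has $m^\star=n+1$.*

*Proof.* At $u^\star+\lambda\cdot b$, the two new reweighted measures are obtained from the old optimal ones by the same blockwise factors. Both distribution functions are thus composed with the same increasing bijection. The sign of their difference is unchanged, so (4) holds. The new box is $P-\lambda$. Finally, $m^\star\le n$ forces $\lambda$ into the hull of $n$ vertices of $P$, and the union of these hulls is a null set. ∎

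**Example.** If $\alpha=\beta$ has gaps $I_1,\dots,I_n$, then $u^\star=0$ and $\lambda_i^\pm=|I_i|^2$. Now give the clusters masses $w_i$ in $\alpha$ and $w_i'$ in $\beta$. By Proposition 1, there are $n$ strict cuts whenever
$$\rho\,\Big|\log\frac{w_i'\,w_{i-1}}{w_i\,w_{i-1}'}\Big|<2|I_i|^2\quad\text{for all }i.$$
The start $u^0=0$ is not optimal unless $w=w'$. Our results therefore apply to a plain change of cluster proportions.

**Distance to the optimal face.** For $u=u_z$, set
$$\lambda(u)_i\triangleq2\iint_{Q_i}(z-z^\star),\qquad d(u)\triangleq2\iint_{D^\star\ne0}|z-z^\star|.$$
If $s$ is an atom, then $\lambda(s)$ is a vertex of $P$.

**Proposition 2.** *For $u\in U$ and $r>0$,*
$$\|u-u^\star-\lambda(u)\cdot b\|\le d(u)\le Cr^\theta+\ell(u)/r.\tag{6}$$
*In particular, $d(u)^{a+2}\le C\ell(u)$.*

*Proof.* The optimal distribution functions are strictly increasing on each interval of the supports. So, up to a null set, $\{D^\star=0\}$ consists of the cuts and of two rectangles, where $\xi$ and $\eta$ lie both to the left or both to the right of the supports. On these two rectangles, $\mathbf 1_{\eta<y}-\mathbf 1_{\xi<x}=0$ for $(x,y)\in\Omega$. The first inequality follows from (3).

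For the second, by (5) it suffices to show that $\{0<|D^\star|\le r\}$ has area at most $Cr^\theta$. We may assume that $r$ is small. When both variables lie outside the supports, $D^\star$ takes finitely many values, so this region does not contribute. For fixed $\xi$, the points $\eta\in\operatorname{supp}\beta$ with $|D^\star|\le r$ form the trace of an interval and have $\beta$-mass at most $Cr$. By regularity, their total length is at most $Cr^\theta$. The same holds with the variables exchanged. Optimizing over $r$ gives the last claim. ∎

**One translation per cut.** The *flux* through $Q_i$ is $\varphi_i(u)\triangleq\langle\mu_u,b_i\rangle$, which is the value of $D_u$ on $Q_i$. Since $\varphi(u^\star)=0$, adding $\lambda\cdot b$ does not change $\ell$. We eliminate these directions in the way that [2] eliminates the global translation:
$$\tau(u)\triangleq\operatorname*{argmin}_{\lambda\in\mathbb R^n}h(u-\lambda\cdot b),\qquad\hat u\triangleq u-\tau(u)\cdot b.$$

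**Proposition 3.** *The map $\tau$ is well defined, with $\tau(u^\star)=0$ and $\tau(u+\lambda\cdot b)=\tau(u)+\lambda$. On bounded sets it is Lipschitz, and*
$$h(u)-h(\hat u)\asymp|\tau(u)|^2,\qquad\varphi(u)=-A(u)\tau(u),$$
*where $A(u)$ is symmetric, continuous in $u$, and has eigenvalues in $[c,C]$. For $u\in U$,*
$$\ell(u)+c|\tau(u)|^2\le h(u),\qquad|\lambda(u)|+\|u-u^\star\|\le C\big(d(u)+|\tau(u)|\big)\le Ch(u)^{1/(a+2)}.\tag{7}$$

*Proof.* No nontrivial combination $\lambda\cdot b$ is constant on $\Omega$. So the Hessian of $\lambda\mapsto h(u-\lambda\cdot b)$ is positive definite, uniformly on bounded sets. For $u=u^\star$ the gradient vanishes at $0$, so this function is coercive. Replacing $u^\star$ by $u$ changes it by at most $\|u-u^\star\|$. Hence $\tau$ is well defined and bounded on bounded sets, and the implicit function theorem bounds its derivative.

Take for $A(u)$ the mean of the Hessian along $[\hat u,u]$. The first display is then Taylor's formula. For (7), note that $h(\hat u)\ge\ell(\hat u)=\ell(u)$, and that (6) gives $|\tau(u)-\lambda(u)|\le Cd(u)$. ∎

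## 3 A lower bound for all step sizes

**Runs with memory.** A *run with memory $m$* starts from $u^0\in U$ and $M_{-1}=\emptyset$. At time $t$ it receives an atom $s^t$ at $u^t$, and chooses
$$M_t\subset M_{t-1}\cup\{s^t\}\ \text{ with }\#M_t\le m,\qquad u^{t+1}\in\operatorname{conv}(\{u^t\}\cup M_t).$$
These choices are arbitrary, and may depend on $T$ and $u^\star$. Iteration (1), with any $\gamma_t\in[0,1]$, has memory one. The model is related to restricted simplicial decomposition [17], but it does not allow away steps or oracle calls at points other than the iterate.

**Theorem 1.** *Let $\alpha,\beta$ be regular of order $a$, let $u^0\ne u^\star$, and let $1\le m<m^\star$. There is $c>0$ such that every run with memory $m$ satisfies, for all $T\ge1$,*
$$h(u^T)\ge c\,T^{-1-\theta},\qquad\|u^T-u^\star\|\ge c\,T^{-\theta}.$$

An atom is accurate only if it is computed when the flux is small. A long step towards such atoms creates a large flux, which must then be cancelled with inaccurate atoms. The two lemmas below make this precise.

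Fix $\delta\in(0,1]$. Call a time $t$ *balanced* if $|\varphi(u^t)|\le\delta$. Otherwise, call the atom $s^t$ *defective*. Let $p_t$ be the total weight of defective atoms in the convex decomposition of $u^t$ produced by the run. Let $S(u)$ be the sum of the slacks of $u$ at the $2n$ corners $(x_i^-,y_i^-)$ and $(x_i^+,y_i^+)$. It is affine, and $0\le S(u)\le2n\|u-u^\star\|$ on $U$.

**Lemma 1.** *A defective atom $s$ satisfies $\ell(s)\ge c\delta^{1+\theta}$ and $S(s)\ge c\delta^\theta$.*

*Proof.* Let $s=u_z$ be an atom at $u$, with $\varphi_i(u)>\delta$. Take $r=c\delta^\theta$ with $c$ small. On $(x_i^--r,x_i^-)\times(y_i^-,y_i^+)$, regularity gives
$$D_u\ge\delta-Cr^{a+1}\ge\delta/2,\qquad D^\star\le-c(x_i^--\xi)^{a+1}.$$
Thus $z=1$ and $z^\star=0$ there. By (5), $\ell(s)\ge cr^{a+2}$. By (2), the slack at $(x_i^-,y_i^-)$ is at least $2r(y_i^+-y_i^-)$.

If $\varphi_i(u)<-\delta$, use $(x_i^+,x_i^++r)\times(y_i^-,y_i^+)$ and the corner $(x_i^+,y_i^+)$. ∎

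**Lemma 2.** *Under the assumptions of Theorem 1, there are $c_0,c_1\in(0,1]$ such that, for $\delta=c_0/T$, every run satisfies*
$$p_T+\ell(u^T)+|\tau(u^T)|\ge c_1.$$

*Proof.* Write $\tau_t=\tau(u^t)$ and $\psi_t=p_t+\ell(u^t)$. At balanced times, $|\tau_t|\le C\delta$. Since $m<m^\star$, all convex combinations of $m$ vertices of $P$ have norm at least some $\sigma>0$.

*Between two balanced times.* Let $t<T$ be balanced. Let $t'$ be the next balanced time, or $T$ if there is none before $T$. Then
$$u^{t'}=(1-\Gamma)u^t+\sum_{s\in M_t}\Gamma_ss+\Gamma's',\qquad\Gamma=\sum_s\Gamma_s+\Gamma'\le1.$$
Here the weights are nonnegative, and $s'$ is a convex combination of the defective atoms $s^{t+1},\dots,s^{t'-1}$. In particular,
$$\psi_{t'}\ge(1-\Gamma)\psi_t+\Gamma'+\sum_s\Gamma_s\ell(s).\tag{8}$$

Put $\bar u=u^\star+(1-\Gamma)(u^t-u^\star)$. By (7), $\|u^t-u^\star\|\le C(\delta+d(u^t))$. Comparing $\bar u$ with the nearer of $u^t$ and $u^\star$ gives
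$$|\tau(\bar u)|\le C\delta+C\,\Gamma(1-\Gamma)\,d(u^t).$$
By (6), $u^{t'}$ is within $\sum_s\Gamma_sd(s)+C\Gamma'$ of $\bar u+\sum_s\Gamma_s\lambda(s)\cdot b$. Also $|\sum_s\Gamma_s\lambda(s)|\ge\sigma(\Gamma-\Gamma')$. Applying $\tau$ and using Proposition 3, we obtain
$$\sigma\Gamma\le C\Big[\delta+|\tau_{t'}|+\Gamma'+\sum_s\Gamma_sd(s)+\Gamma(1-\Gamma)d(u^t)\Big].$$

Now apply (6) with a fixed $r$, so small that the terms in $r^\theta$ total at most $\sigma\Gamma/2$. For some $c_2>0$, this gives
$$2c_2\Gamma\le\delta+|\tau_{t'}|+\Gamma'+\sum_s\Gamma_s\ell(s)+\Gamma(1-\Gamma)\ell(u^t).$$
By (8), the last term is at most $\Gamma\psi_{t'}$, and the two before it total at most $\psi_{t'}-(1-\Gamma)\psi_t$. Hence
$$(1+\Gamma)\psi_{t'}\ge(1-\Gamma)\psi_t+2\Gamma c_2-\delta-|\tau_{t'}|,$$
and so
$$\psi_{t'}\ge\min(\psi_t,c_2)-\delta-|\tau_{t'}|.\tag{9}$$

*Initial phase.* Let $t_0$ be the first balanced time, or $T$ if there is none before $T$. Then $u^{t_0}=(1-\Gamma)u^0+\Gamma s'$, with $s'$ a combination of defective atoms. Therefore
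$$\psi_{t_0}\ge\Gamma+(1-\Gamma)\ell(u^0),\qquad|\tau_{t_0}|\ge|\tau_0|-C\Gamma.$$
Since $u^0\ne u^\star$, (6) and (7) show that $\ell(u^0)+|\tau_0|>0$. Thus $\psi_{t_0}+|\tau_{t_0}|\ge c_3>0$.

*Conclusion.* Applying (9) at most $T$ times gives $\psi_T+|\tau_T|\ge\min(c_2,c_3)-CT\delta$. It remains to choose $c_0$ small. ∎

*Proof of Theorem 1.* Take $\delta=c_0/T$. If $p_T\ge c_1/2$, Lemma 1 gives $\ell(u^T)\ge cT^{-1-\theta}$ and $S(u^T)\ge cT^{-\theta}$, which imply both claims. Otherwise Lemma 2 and (7) give $h(u^T)\ge c$. Since $\Phi$ is 1-Lipschitz, also $\|u^T-u^\star\|\ge c$. ∎

**Discrete inputs.** The solver is run on finitely many points, so we transfer the bound to that setting.

**Corollary 1.** *Under the assumptions of Theorem 1, let $\alpha^N,\beta^N$ be probability measures supported in $\operatorname{supp}\alpha$ and $\operatorname{supp}\beta$. Suppose that their distribution functions are uniformly within $1/N$ of those of $\alpha,\beta$. For $1\le T\le cN$, every run with memory $m$ on $(\alpha^N,\beta^N)$, started at $u^0$, has dual error at least $cT^{-1-\theta}$ for that problem.*

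*Proof.* Let $D^N$ and $\Phi^N$ refer to the new problem. Integration by parts gives $|D_u^N-D_u|\le C/N$ for $u\in U$. The proof of Theorem 1 uses only two properties of an atom at $u$:

- $z$ is constantly $0$ or constantly $1$ on each cut;
- $z$ satisfies (4) wherever $|D_u|\ge\delta/2$.

The new atoms have both properties when $T\le cN$. So $h_T\triangleq h(u^T)\ge cT^{-1-\theta}$.

Next, integrate the derivative of $\Phi^N-\Phi$ from $u^\star$ to $u^T$, using (3). The function $D_u^N-D_u$ is constant on each cut and vanishes on the two outer rectangles. With (7), we get
$$\Phi^N(u^T)-\Phi^N(u^\star)\ge h_T-\frac CN\big(d(u^T)+|\lambda(u^T)|\big)\ge h_T-\frac CN\,h_T^{1/(a+2)}.$$
Since $h_T^{(a+1)/(a+2)}\ge c/T$, the right side is at least $h_T/2$ when $T/N$ is small enough. Finally, $u^\star$ is feasible for the new problem. ∎

## 4 Sharp rates of the Frank-Wolfe variants

The proofs for this section are in Appendix A.

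**Open-loop steps.** A schedule that ignores the data attains the lower bound.

**Theorem 2.** *Let $\alpha,\beta$ be regular of order $a$, with $n\ge1$ cuts, all strict. Run (1) with $\gamma_t=k/(t+k)$, where $k\ge2$ is an integer. If $k\ge3$ or $a>0$, then*
$$h(u^T)\le CT^{-1-\theta},\qquad\|u^T-u^\star\|\le CT^{-\theta}.$$
*If $k=2$ and $a=0$, then $h(u^T)\le CT^{-2}\log(T+1)$.*

The optimal dual rate is thus $T^{-2}$ for uniform clusters, $T^{-5/3}$ for semicircular ones and $T^{-3/2}$ for triangular ones.

**Line search.** Optimizing each step is strictly worse than following a schedule.

**Theorem 3.** *Let $\alpha,\beta$ be regular of order $a$, with $n\ge1$ cuts, all strict, and let $u^0\ne u^\star$. With exact line search, $c/T\le h(u^T)\le C/T$ for all $T\ge1$.*

**When convergence is linear.** Theorem 1 needs both the cuts and the limit on memory.

**Theorem 4.** *Let $\alpha,\beta$ be regular of order $a=0$.*

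1. *If there is no cut, exact line search satisfies $h(u^T)\le Ce^{-cT}$.*
2. *If $n\ge1$ and $m^\star=n+1$, some run with memory $n+1$ satisfies $h(u^T)\le Ce^{-cT}$.*

The run in part 2 uses knowledge of $u^\star$, so it is not a practical algorithm. It shows that the threshold in Theorem 1 is exact in this case. On polytopes, the same threshold is known to be sufficient for finite termination of restricted simplicial decomposition [17].

**Pairwise steps.** Pairwise FW moves weight from one point of the current decomposition, which initially consists of $u^0$, to the new atom. It is not covered by Theorem 1. The next example shows that its linear rate on polytopes [3] is not uniform in the weights, even on four points.

**Proposition 4.** *Fix $\rho$. There is $c>0$ such that, for every $T\ge1$, there are measures $\alpha$ on four points and $\beta$ on two points for which pairwise FW with exact line search, started at $0$, has $h(u^T)\ge c/T$ and $\|u^T-u^\star\|\ge1/18$.*

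**Barycenters.** With two inputs of equal weight, the multi-marginal problem of [2, Section 5] has cost $(x-y)^2/4$ and penalties $(\rho/2)\mathrm{KL}$. It is a multiple of our problem with parameter $2\rho$, and the FW iterations correspond. All our statements therefore apply to the barycenter solver in this case.

## 5 Conclusion

On regular clustered densities with strict cuts, no tuning of the steps improves the order of convergence of a fixed schedule. Generically, neither does averaging with as many stored atoms as there are cuts. The optimal exponent $(a+2)/(a+1)$ tends to $1$ as the cluster edges become flatter, so the exponent of the generic guarantee cannot be raised for any fixed memory. A faster solver must use more memory or leave the model, for instance through away steps or other oracle queries. The rate of pairwise FW on a fixed pair of regular densities remains open.

## A Appendix of Section 4 - Sharp rates

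### A.1 One-step estimates

Let $s$ be an atom at $u\in U$, and put $\tilde s=s-\lambda(s)\cdot b$. Then $\ell(\tilde s)=\ell(s)$ and $\|\tilde s-u^\star\|\le d(s)$. Since $u^\star+\lambda(s)\cdot b\in U$, optimality of the atom gives
$$\langle\mu_u,\tilde s-u^\star\rangle\ge0.\tag{10}$$
By Pinsker's inequality, $\ell(s)\le\langle\mu_u-\mu^\star,\tilde s-u^\star\rangle\le C\sqrt{h(u)}\,d(s)$. Proposition 2 then yields
$$d(s)\le Ch(u)^{\theta/2}.\tag{11}$$
By (4), $\lambda(s)_i$ equals $\lambda_i^+$ if $\varphi_i(u)>0$, and $-\lambda_i^-$ if $\varphi_i(u)<0$. When all cuts are strict, it follows that
$$\varphi(u)\cdot\lambda(s)\ge c|\tau(u)|.\tag{12}$$

Let $W=h-\ell/2=q+\ell/2$, a convex function, and set
$$V(u)\triangleq W(\hat u)=\min_\lambda W(u-\lambda\cdot b).$$
By (5) and Proposition 3, for $u\in U$,
$$c\,\mathrm{Var}(\hat u-u^\star)\le V(u),\qquad h(u)\le2V(u)+C|\tau(u)|^2.\tag{13}$$

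**Lemma 3.** *For $\gamma\in[0,1]$ and $u^+=(1-\gamma)u+\gamma s$,*
$$V(u^+)\le(1-\gamma+C\gamma^2)V(u)+C\gamma\big(\gamma+|\tau(u)|\big)^{1+\theta}.$$

*Proof.* The functions $u^+$ and $(1-\gamma)\hat u+\gamma\tilde s$ differ by a combination of the $b_i$. So Taylor's formula gives
$$V(u^+)\le W(\hat u)+\gamma W'(\hat u)[u^\star-\hat u]+\gamma W'(\hat u)[\tilde s-u^\star]+C\gamma^2\mathrm{Var}(\tilde s-\hat u).$$
By convexity, $W'(\hat u)[u^\star-\hat u]\le-V(u)$. Since $\|\mu_{\hat u}-\mu_u\|_{TV}\le C|\tau(u)|$, (10) gives
$$W'(\hat u)[\tilde s-u^\star]=-\langle\mu_{\hat u},\tilde s-u^\star\rangle-\tfrac12\ell(s)\le C|\tau(u)|\,d(s)-\tfrac12\ell(s).$$
By (13) and $d\le2$, the variance is at most $C(d(s)+V(u))$. Altogether,
$$V(u^+)\le(1-\gamma+C\gamma^2)V(u)+\gamma\big[C(\gamma+|\tau(u)|)\,d(s)-\tfrac12\ell(s)\big].$$
Apply (6) to $s$ with $r=2C(\gamma+|\tau(u)|)$. ∎

Below, write $h_t,V_t,\tau_t$ for the values at $u^t$, and put $v_t=\lambda(s^t)$. The standard inequality $h(u^+)\le(1-\gamma)h(u)+C\gamma^2$ gives $h_t\le C/t$, both for line search and for $\gamma_t=k/(t+k)$ with $k\ge2$. By (7) and (11), in both cases,
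$$u^t\to u^\star,\qquad s^t-u^t=v_t\cdot b+o(1)\quad\text{uniformly on }\Omega.\tag{14}$$

### A.2 Proof of Theorem 2

We first show that $|\tau_t|=O(1/t)$, by a drift argument like the one used for herding [18]. Proposition 3 and (14) give
$$\tau_{t+1}=\tau_t+\gamma_t(v_t+o(1)),\qquad\varphi(u^t)=-(A^\star+o(1))\tau_t,$$
where $A^\star=A(u^\star)$. Put $R_t=(\tau_t\cdot A^\star\tau_t)^{1/2}$, which tends to $0$. By (12), for large $t$,
$$R_{t+1}^2\le R_t^2-2c\gamma_tR_t+C\gamma_t^2.$$
If $C\gamma_t/c\le R_t\le c/2$, the right side is at most $(1-\gamma_t)^2R_t^2$. If $R_t<C\gamma_t/c$, it is $O(\gamma_t^2)$. Hence, for large $t$,
$$R_{t+1}\le\max\{(1-\gamma_t)R_t,\ C'\gamma_t\}.$$
Since $(1-\gamma_t)\gamma_{t-1}\le\gamma_t$, induction gives $R_t=O(1/t)$.

Lemma 3 now reads $V_{t+1}\le(1-\gamma_t+C\gamma_t^2)V_t+Ct^{-2-\theta}$. The product of the factors $1-\gamma_j+C\gamma_j^2$ over $t<j<T$ is at most $C(t/T)^k$. Therefore
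$$V_T\le CT^{-k}\sum_{t=1}^Tt^{k-2-\theta}.$$
This is $O(T^{-1-\theta})$ if $k>1+\theta$, and $O(T^{-2}\log(T+1))$ if $k=2$ and $\theta=1$. The bounds on $h$ follow from (13). The uniform bound follows from (7), because $(1+\theta)/(a+2)=\theta$. ∎

### A.3 Proof of Theorem 3

Only the lower bound remains. As in [12], we compare $\sum\gamma_t$ with $\sum\gamma_t^2$. Lemma 3 lets us do so at every time and without a logarithmic loss. By Theorem 1, $h_t>0$ for all $t$, so it suffices to treat large $T$.

*Decrease at each step.* Put $\Delta_t=h_t-h_{t+1}$. No vertex of $P$ is zero, so (14) gives $\mathrm{Var}(s^t-u^t)\ge c$ for large $t$. The line search objective is then uniformly strongly convex, and $\Delta_t\ge c\gamma_t^2$. By (10), convexity and (12), its initial slope is
$$-\langle\mu_{u^t},s^t-u^t\rangle\le-h_t-c|\tau_t|.$$
Its second derivative is bounded, so $\Delta_t\ge c|\tau_t|^2$. Thus, for large $t$,
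$$\gamma_t^2+|\tau_t|^2\le C\Delta_t.\tag{15}$$

*Comparison with a product.* By (13) and (15), $h_t\le C_0(V_t+\Delta_t)$ for some $C_0\ge2$. Equivalently,
$$h_{t+1}\le(1-1/C_0)h_t+V_t.$$
Put $B_t=\max\{V_t,h_t/(2C_0)\}$. Since $\gamma_t\to0$, for large $t$ we have
$$\frac{h_{t+1}}{2C_0}\le\Big(1-\frac1{2C_0}\Big)B_t\le(1-\gamma_t)B_t.$$
Lemma 3, (15) and $\Delta_t\le h_t$ bound $V_{t+1}$. Together, these estimates give
$$B_{t+1}\le(1-\gamma_t)\big(1+C\gamma_t^2+C\Delta_th_t^{\theta/2-1}\big)B_t.$$
Both error terms are summable. The first is summable by (15), and for the second
$$\sum_t\Delta_th_t^{\theta/2-1}\le\int_0^{h_0}x^{\theta/2-1}dx<\infty.$$

Fix a large $t_0$ and put $\Pi_t=\prod_{t_0\le j<t}(1-\gamma_j)$. We have shown that $h_t\le C\Pi_t$. Since $h_t\to0$, Lemmas 1 and 2 show that $\ell(u^{t_0})>0$ when $t_0$ is large. Also $h_t\ge\ell(u^t)\ge\ell(u^{t_0})\Pi_t$. Hence $h_t\asymp\Pi_t$.

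*Conclusion.* For large $T$, let $t<T$ be the last index with $\Pi_t\ge2\Pi_T$. We may assume $\gamma_j\le1/2$ for $j\ge t_0$. Then $\Pi_t\le4\Pi_T$ and $\sum_{t\le j<T}\gamma_j\ge1/2$. By Cauchy-Schwarz and (15),
$$\tfrac14\le T\sum_{t\le j<T}\gamma_j^2\le CTh_t\le CTh_T.\qquad∎$$

### A.4 Proof of Theorem 4

*Part 1.* The argument is of the type used by Dunn [19]. With no cut and $\theta=1$, (5), (6) and (11) give $\mathrm{Var}(s-u)\le Ch(u)$. Hence $h(u^+)\le(1-\gamma+C\gamma^2)h(u)$. Line search does at least as well as a small fixed $\gamma$.

*Part 2: collecting atoms.* Since $m^\star=n+1$, the point $0$ lies on no facet of $P$, so all cuts are strict. Run (1) with $\gamma_t=3/(t+3)$. Then $\lambda(u^t)\to0$, so $0$ lies in the hull of the vertices that occur infinitely often among the $\lambda(s^t)$. By Carathéodory's theorem and $m^\star=n+1$, some $n+1$ of them, $v^{(0)},\dots,v^{(n)}$, form a simplex containing a ball of radius $2r>0$ around $0$.

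From a late time on, keep one atom $s_j$ with $\lambda(s_j)=v^{(j)}$ for each $j$, as these atoms appear. This needs memory $n+1$, counting the current atom. We reach a state where $\|u-u^\star\|$ and all $d(s_j)$ are as small as we wish.

*Steering.* In such a state, for every $\gamma\in(0,1]$, a step
$$u^+=(1-\gamma)u+\gamma\sum_j\omega_js_j$$
with convex weights $\omega$ can reach any value of $\tau(u^+)$ within $r\gamma$ of $\tau(u)$. Indeed, by (6) and Proposition 3, the continuous map
$$\sum_j\omega_jv^{(j)}\longmapsto\frac{\tau(u^+)-\tau(u)}{\gamma}$$
is within $r$ of the identity on the simplex. By Brouwer's theorem, its image contains the ball of radius $r$. One small step therefore makes $\tau(u)=0$.

*One round.* Suppose that $\tau(u)=0$ and $h(u)>0$. For $j=0,\dots,n$ in turn, use a step of size $O(\varepsilon)$ to set
$$\tau=-\varepsilon(A^\star)^{-1}\operatorname{sign}v^{(j)}.$$
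By Proposition 3, the flux then has the signs of $v^{(j)}$. So the next atom $s$ has $\lambda(s)=v^{(j)}$, and we store it in place of $s_j$. Finally, take a step of fixed size $\gamma$ to a point $u^+$ with $\tau(u^+)=0$.

Let $\omega$ be the weights of this last step, and put $\tilde s=\sum_j\omega_j\tilde s_j$. All the new atoms were computed within $O(\varepsilon)$ of $u$. So (10) and (11) give
$$\langle\mu_u,\tilde s-u^\star\rangle\ge-C\varepsilon,\qquad\|\tilde s-u^\star\|^2\le C(h(u)+\varepsilon).$$
Since $\tau(u^+)=0$,
$$h(u^+)\le h\big((1-\gamma)u+\gamma\tilde s\big)+C\varepsilon\le(1-\gamma+C\gamma^2)h(u)+C\varepsilon.$$
Fix $\gamma$ small, then take $\varepsilon$ small compared with $h(u)$. The round takes $n+2$ iterations and multiplies $h$ by at most $1-\gamma/2$. Its intermediate errors are at most $2h(u)$. By (7) and (11), the conditions for steering persist, so the rounds can be repeated. ∎

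### A.5 Proof of Proposition 4

In this proof, constants depend only on $\rho$. For $0<\varepsilon\le1/4$, take
$$\alpha=(\tfrac12-\varepsilon)(\delta_0+\delta_1)+\varepsilon(\delta_{1/3}+\delta_{2/3}),\qquad\beta=\tfrac12(\delta_0+\delta_1).$$
Equations (2) to (5) do not use regularity, so they apply here. Every atom has $z=\mathbf 1_{\xi>\xi_0}$ almost everywhere, with $\xi_0\in\{0,\frac13,\frac23,1\}$.

Every iterate has $f(0)=g(0)=0$ and $f(1)=-g(1)\triangleq\chi(u)$. The four atoms have $\chi\in\{\pm1,\pm\frac13\}$, and $\chi(u^0)=0$. Each nonzero pairwise direction $v$ thus has $|\chi(v)|\ge1/3$. The derivative of $\Phi$ at $u$ along $v$ is
$$\chi(v)\big(\beta_u(\{1\})-\alpha_u(\{1\})\big)+O(\varepsilon)=\chi(v)\tanh\frac{\chi(u)}{2\rho}+O(\varepsilon).$$

A nonzero line search step, truncated or not, ends where this derivative is nonpositive. So a step that increases $\chi$ ends with $\chi\le C\varepsilon$, and a step that decreases $\chi$ ends with $\chi\ge-C\varepsilon$. By induction, $|\chi(u^t)|\le C\varepsilon$ for all $t$. Every step therefore has size at most $6C\varepsilon$.

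For $\varepsilon=c/T$, the point $u^0=0$ keeps weight at least $1/2$ at time $T$. Hence $h(u^T)\ge\ell(0)/2$. The number $\ell(0)$ is the balanced transport cost between $\alpha_{u^\star}$ and $\beta_{u^\star}$. It is at least $c\varepsilon$, because the mass at $1/3$ must move by at least $1/3$.

Finally, take a point $(1/3,y)$ in the support of the optimal plan. There the slack of $u^\star$ is zero, and the slack of $u^T$ is at least $\frac12\cdot\frac19$. ∎
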